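# Self-Tuning Tube-based MPC with a Near-Optimal Probability of Safe Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an unknown linear system with polytopic constraints and bounded i.i.d. disturbances. Self-tuning tube-based MPC is known to be recursively feasible and input-to-state stable (ISS) with high probability, provided that its robust problem is feasible for the prior parameter set. We remove this proviso. Our algorithm follows an arbitrary start-up policy until a convex tube problem, built on least-squares confidence sets, becomes feasible.

We assume that the true system, if it were known, could be held around the origin against slightly larger disturbances. We also assume that the disturbance bound is tight and that the disturbance law is regular near its boundary, as is a truncated Gaussian on a ball in dimension at least two. For every $\varepsilon>0$ there is then a deterministic time $t^\star$ with the following property. The algorithm satisfies the constraints forever, and is exponentially ISS from $t^\star$ on, with a probability at most $\varepsilon$ below the probability that the start-up policy satisfies the same constraints until $t^\star$. When the assumptions hold throughout the prior set, this gives the largest possible region of attraction at each confidence level, up to ties.

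## I. Introduction

Tube-based Model Predictive Control (MPC) [2], [3] enforces constraints by enclosing all possible trajectories in a sequence of sets. Large uncertainty makes these sets large, and the MPC problem may then have no solution.

Tranos, Russo and Proutiere [1] shrink the tubes online with the Least Squares Estimator (LSE). Their main theorem states that their algorithm, STT-MPC, is recursively feasible and ISS with probability $1-\delta$. Its region of attraction is the set $X_{\mathcal P}$ of states at which the tube problem is feasible *before anything has been learned*. This set requires one gain that stabilizes all candidate systems. It does not depend on $\delta$, and it can be empty when safe control is possible.

A guarantee of level $1-\delta$ could in principle hold at every state from which some policy satisfies the constraints with that probability. We show that this limit can be approached, and that stability can be added with an arbitrarily small loss of probability.

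**Contributions.** We introduce Handover STT-MPC (H-STT-MPC). It replaces the common gain by a condition on the true system alone (Assumption 4), and has the following properties.

(i) In the setting of [1], it satisfies on $X_{\mathcal P}$ an exponential ISS bound with linear gain (Theorem 3). The bound has no term for the estimation error or the excitation. The estimation rate of [1] is retained (Theorem 1).

(ii) For regular disturbances, defined in Section III, it is safe forever and eventually ISS with nearly the probability that *any* given policy is safe over a fixed finite horizon (Theorem 4, the main result). That policy need not be robust, stabilizing or exciting, and it may use the constraints with no margin.

(iii) The resulting region of attraction is maximal up to ties (Corollary 1). It can contain states from which no controller satisfies the constraints robustly (Section VI).

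Our bound on $t^\star$ is very conservative, and the tubes can have many facets. We do not analyze the closed-loop cost.

**Notations.** Norms are Euclidean or spectral, $\|y\|_V^2=y^\top Vy$, and $\mathcal B$ is the unit ball. The Minkowski sum is $\oplus$, and $h_S(c)=\max_{x\in S}c^\top x$. We write $y_t=(x_t,u_t)\in\mathbb R^d$, where $d=d_x+d_u$.

## II. Related Work

The regret of STT-MPC is studied in [4]. Lei et al. [5] obtain high-probability feasibility and pointwise state bounds for a least-squares tube MPC. They assume initial feasibility and a common gain for a confidence set computed offline.

Set-membership schemes [6], [7] give worst-case guarantees. Dey and Bhasin [8] dispense with the common gain, but still need a robust problem that is feasible for the prior set. Future learning is anticipated in the dual MPC of [9] and in the finite abstractions of [10]. All these methods need a robustly safe policy to exist, and any of them can serve as our start-up policy.

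For known dynamics, Gao et al. [11] relate infinite-horizon probabilistic invariance to robust invariance. Theorem 4 establishes such a relation for unknown dynamics. Saligrama [12] shows that safety requirements can prevent learning. Under our assumptions this obstruction costs an arbitrarily small probability.

Several of our tools are borrowed.

- The combination of the LSE, nested polytopes and bounded excitation is from [1]. The confidence bound is from [13].
- The backward set recursion is Bertsekas's [14]. Gauge Lyapunov functions, and the use of slack to stop this recursion, appear in [15], [16].
- Step 1 in the proof of Theorem 4 adapts the "explore or exploit" argument of Kearns and Singh [17].

## III. Model, Objective, and Approach

### A. Model and assumptions

We identify a parameter with the matrix $\theta=[A\;B]$. The system and its constraints are
$$x_{t+1}=\theta^\star y_t+w_t,\qquad y_t\in\mathcal C=\{(x,u):Fx+Gu\le\mathbf 1\}.\tag{1}$$
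Let $\mathcal X$ be the projection of $\mathcal C$ on the state space.

**Assumption 1** (Parameter uncertainty). $\theta^\star$ lies in a known polytope $\Theta_0$.

**Assumption 2** (Additive disturbance). The $w_t$ are i.i.d. and centered, with covariance at least $\nu^2I$ for some $\nu>0$. They lie in a known compact convex set $\mathcal W$ with $0$ in its interior.

**Assumption 3** (Constraints). $\mathcal C$ is a compact neighborhood of the origin.

**Assumption 4** (Regulation with a known model). For a known $a\in(0,1]$, there is a compact convex set $\Omega\supset(1+a)\mathcal W$ with the following property. Every $x\in\Omega$ has an input $u$ such that $y=(x,u)\in\mathcal C$ and $\theta^\star y\oplus(1+a)\mathcal W\subset\Omega$.

The set $\Omega$ may depend on $\theta^\star$ and is not known. Proposition 1 shows that, for tight disturbances, the version with $a=0$ is necessary for regulation.

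Fix $D\ge2$ such that $\|\theta\|\le D$ on $\Theta_0$ and such that both $\mathcal W$ and $\mathcal C$ lie between $D^{-1}\mathcal B$ and $D\mathcal B$. By Hoffman's bound [18], there is a constant $L$ such that
$$\forall y'=(x',u')\in\mathcal C,\ \forall x\in\mathcal X,\ \exists u:\quad (x,u)\in\mathcal C,\quad\|(x,u)-y'\|\le L\|x-x'\|.\tag{2}$$

Theorems 1–3 need nothing more. For Theorem 4, we call the disturbance **tight** if $\mathcal W$ is the convex hull of its support and $\mathbb P[w_t\in\operatorname{int}\mathcal W]>0$. We call it **regular** if it is tight and there are $c_0>0$ and $\gamma\in(0,1]$ such that, for all $\epsilon\in[0,1)$ and $c\ne0$,
$$\mathbb P[w_t\notin(1-\epsilon)\mathcal W]\le c_0\epsilon,\qquad \mathbb P[c^\top w_t>(1-\epsilon)h_{\mathcal W}(c)]\le c_0\epsilon^{1+\gamma}.\tag{3}$$

A tight disturbance is regular in each of the following cases.

- $\mathcal W$ is a ball, $d_x\ge2$, and the density is bounded. A cap of depth $\epsilon$ has volume $O(\epsilon^{3/2})$, so $\gamma=1/2$ works.
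- The density is $\gamma$-Hölder on $\mathbb R^{d_x}$. It is then $O(\epsilon^\gamma)$ on $\mathcal W\setminus(1-\epsilon)\mathcal W$, which has volume $O(\epsilon)$.

### B. Objective

A policy is a causal, measurable and possibly randomized rule for choosing inputs. Define
$$v_n(x_0)=\sup_\pi\inf_{\theta\in\Theta_0}\mathbb P^\pi_\theta[y_t\in\mathcal C\ \ \forall t\le n],$$
and define $v(x_0)$ in the same way with $t$ unrestricted. No algorithm can guarantee the constraints with probability above $v(x_0)$. We aim to approach this value while also guaranteeing stability.

### C. General approach

H-STT-MPC maintains two polytopes, $X^e_t$ for excitation and $X^r_t$ for regulation. It changes mode at the times
$$\tau=\inf\{t:\mathcal W\cup\{x_t\}\subset X^r_t\},\qquad \tau_0=\min\big(\tau,\inf\{t:x_t\in X^e_t\}\big).$$

The start-up policy may leave no room for excitation. We therefore design $X^e_t$ for a disturbance set that is *too small* by an amount of order $\eta$, and use the difference to excite. Identification takes about $\eta^{-2}$ steps. We will show that each step carries a risk of only $O(\eta^{2+\gamma})$.

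> **Algorithm 1: H-STT-MPC**
>
> **Input:** start-up policy $\pi$; $\delta\in(0,1)$; $\eta\in(0,1/4]$; $\alpha\in[0,1)$; $s\in\{1-(1+a)\eta,\ 1\}$.
>
> For $t=0,1,\dots$:
>
> 1. Update $\Theta_t$, $X^e_t$ and $X^r_t$.
> 2. If $t<\tau_0$, apply the input of $\pi$.
> 3. If $\tau_0\le t<\tau$, apply (8) when $x_t\in X^e_t$, and (9) otherwise.
> 4. If $t\ge\tau$, apply (10).

We use the derived constants
$$g=a\eta/4,\qquad N=\lceil2D^2/g\rceil,\qquad\sigma=g/(D^2\sqrt{d_u}).$$

## IV. Self-tuning Tube-based MPC with Handover

### A. LSE and excitation

The estimator is restarted once, at $\tau_0$. Let $I_t=\{0,\dots,t-1\}$ for $t\le\tau_0$, and $I_t=\{\tau_0,\dots,t-1\}$ for $t>\tau_0$. Set
$$V_t=I+\sum_{k\in I_t}y_ky_k^\top,\qquad\hat\theta_t=\Big(\sum_{k\in I_t}x_{k+1}y_k^\top\Big)V_t^{-1},$$
$$\beta_t=D+D\sqrt{\log\det V_t+2\log(2d_x/\delta)}.$$

Let $\Delta_t$ be the polytope of those $\theta$ for which all entries of $(\theta-\hat\theta_t)V_t^{1/2}$ lie in $[-\beta_t,\beta_t]$. Note that $\Theta_0\subset\Delta_0$. We set $\Theta_t=\Theta_{t-1}\cap\Delta_t$, and keep $\Theta_{t-1}$ if this intersection is empty. The good events are
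$$\mathcal G_t=\{\theta^\star\in\Delta_k\ \ \forall k\le t\},\qquad\mathcal G=\bigcap_t\mathcal G_t.$$

**Lemma 1.** *Under $\mathcal G_t$, we have $\theta^\star\in\Theta_t\subset\Delta_t$, and*
$$\|(\theta-\theta^\star)y\|\le2d\beta_t\|y\|_{V_t^{-1}}\qquad\forall\theta\in\Delta_t,\ y\in\mathbb R^d.$$

*Proof.* Every intersection up to time $t$ contains $\theta^\star$. The matrix $(\theta-\theta^\star)V_t^{1/2}$ has at most $d^2$ entries, each bounded by $2\beta_t$. ∎

The excitation signals $\zeta_t$ are independent and uniform on $\{-\sigma,\sigma\}^{d_u}$. The set $\mathcal Z=\{0\}\times[-\sigma,\sigma]^{d_u}$ lies in $gD^{-2}\mathcal B$, so
$$\mathcal Z\subset\eta\,\mathcal C,\qquad\theta\mathcal Z\subset g\mathcal W\quad\forall\theta\in\Theta_0.\tag{4}$$
We denote by $\mathcal H_t$ the history up to and including $y_t$. It is independent of $w_t$.

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be adapted random matrices with $0\preceq Z_k\preceq4D^4I$, and let $q\in(0,1]$. Suppose that for every unit vector $z=(z_1,z_2)\in\mathbb R^{d_x}\times\mathbb R^{d_u}$, the conditional mean of $z^\top Z_kz$ given the past is at least*
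$$\max\big\{\tfrac12\nu^2\|z_1\|^2-D^2\|z_2\|^2,\ q\|z_2\|^2\big\}.\tag{5}$$
*Then, with $\mu=q\nu^2/(8D^2)$,*
$$\mathbb P\Big[\lambda_{\min}\Big(\sum_kZ_k\Big)<n\mu/4\Big]\le(1+64D^4/\mu)^d\,e^{-n\mu/(40D^4)}.$$

*Proof.* Note that $\nu\le D$. If $\|z_2\|^2\ge\nu^2/(8D^2)$, the second term of (5) is at least $\mu$. Otherwise the first is at least $\nu^2/8\ge\mu$.

Since $e^{-x}\le1-0.6x$ on $[0,1]$, we get
$$\mathbb E\exp\Big(-\sum_k z^\top Z_kz/(4D^4)\Big)\le e^{-0.6n\mu/(4D^4)}.$$
By Markov's inequality, $\sum_kz^\top Z_kz\le n\mu/2$ has probability at most $e^{-n\mu/(40D^4)}$. Take a union bound over a net of the unit sphere of radius $\mu/(32D^4)$, with at most $(1+64D^4/\mu)^d$ points. Moving $z$ to the net changes the sum by at most $n\mu/4$. ∎

### B. Polytopic tubes and their linear constraints

For a parameter polytope $\Theta$, a level $s>0$ and a set $X$, define
$$\mathsf Y(\Theta,s,X)=\{y:\ y\oplus\mathcal Z\subset\mathcal C,\ \ \theta(y\oplus\mathcal Z)\oplus s\mathcal W\subset X\ \ \forall\theta\in\Theta\}.$$
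If $X=\{x:c_i^\top x\le f_i\ \forall i\}$, the second inclusion amounts to
$$c_i^\top\theta y+h_{\mathcal Z}(\theta^\top c_i)+s\,h_{\mathcal W}(c_i)\le f_i$$
for all $i$ and all vertices $\theta$ of $\Theta$. Thus $\mathsf Y$ is then a polytope. We call $X$ *$(\Theta,s)$-invariant* if every $x\in X$ has an input $u$ with $(x,u)\in\mathsf Y(\Theta,s,X)$.

For $\kappa\in(0,1]$, the tube cross sections are
$$S_0=\kappa\mathcal X,\qquad S_{k+1}=\{x\in S_0:\ \exists u,\ (x,u)\in\mathsf Y(\Theta,s+g,S_k)\}.\tag{6}$$
In place of a terminal set, we use their Minkowski average
$$\mathsf X(\Theta,s,\kappa)=\tfrac1N(S_1\oplus\dots\oplus S_N).$$

**Lemma 3.** *The polytope $X=\mathsf X(\Theta,s,\kappa)$ is $(\Theta,s)$-invariant, and $S_N\subset X\subset\kappa\mathcal X$. It contains every $(\Theta,s+g)$-invariant subset of $\kappa\mathcal X$, and it grows when $\Theta$ shrinks.*

*Proof.* By induction, the $S_k$ are convex, decrease with $k$, grow when $\Theta$ shrinks, and contain every $(\Theta,s+g)$-invariant subset of $S_0$. Only the invariance of $X$ remains to be proved, and we may assume $S_N\neq\emptyset$.

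Write $x\in X$ as the average of points $x^k\in S_k$, $1\le k\le N$. Complete each to $y^k\in\mathsf Y(\Theta,s+g,S_{k-1})$, and let $y$ be the average of the $y^k$. Then $y\oplus\mathcal Z\subset\mathcal C$. For $\theta\in\Theta$,
$$\theta(y\oplus\mathcal Z)\oplus(s+g)\mathcal W\subset\tfrac1N(S_0\oplus\dots\oplus S_{N-1})\subset X\oplus g\mathcal W,$$
because $S_0\subset S_N\oplus2D\mathcal B\subset S_N\oplus Ng\mathcal W$. Comparing support functions cancels $g\mathcal W$. ∎

The algorithm uses the following sets, all nondecreasing in $t$:
$$\begin{aligned}X^e_t&=\mathsf X(\Theta_t,s,1-\eta),&Y^e_t&=\mathsf Y(\Theta_t,s,X^e_t),\\X^r_t&=\mathsf X(\Theta_t,1,1),&Y^r_t&=\mathsf Y(\Theta_t,1,X^r_t).\end{aligned}\tag{7}$$

### C. The tube MPC problem

Fix $Q\succeq0$ and $R\succ0$. For a polytope $Y$, let $u^*_t(Y)$ be the first optimal input of the quadratic program
$$\begin{aligned}\text{minimize}\quad&\sum_{k=0}^{N-1}\big(x_{k|t}^\top Qx_{k|t}+u_{k|t}^\top Ru_{k|t}\big)\\\text{subject to}\quad&x_{0|t}=x_t,\quad x_{k+1|t}=\hat\theta_ty_{k|t},\quad y_{0|t}\in Y.\end{aligned}$$

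In excitation mode, if $x_t\in X^e_t$, we apply
$$u_t=u^*_t(Y^e_t)+\zeta_t.\tag{8}$$
If $x_t\notin X^e_t$, we apply the least-norm solution of
$$\min_u\{\operatorname{dist}((x_t,u),Y^e_t):(x_t,u)\in\mathcal C\},\tag{9}$$
or $u_t=0$ when $x_t\notin\mathcal X$.

In regulation mode, $X^r_t$ contains $\mathcal W$, so its gauge $\psi_t(x)=\min\{l\ge0:x\in lX^r_t\}$ is finite. We apply
$$u_t=u^*_t\big(\psi_t(x_t)Y^r_t\big)+\psi_t(x_t)(t-\tau+1)^{-\alpha/2}\zeta_t.\tag{10}$$

## V. Analysis

We treat in turn the LSE, recursive feasibility and stability, and then bound the probability of reaching regulation mode safely. Assumptions 1–4 are in force unless stated otherwise.

### A. Performance of the LSE

**Theorem 1.** *For every $\pi$ and $x_0$, $\mathbb P[\mathcal G]\ge1-\delta$. Moreover, there are constants $c$ and $n_0$, independent of $\pi$ and $x_0$, such that with probability at least $1-2\delta$,*
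$$\|\theta-\theta^\star\|\le c\,\beta_t\,(t-\tau)^{-(1-\alpha)/2}\qquad\forall\theta\in\Delta_t,\ \forall t\ge\tau+n_0.$$

While the constraints hold, $\beta_t^2=O(\log(t/\delta))$, which gives the rate of [1].

*Proof.* We use [13, Theorem 2]. Consider a scalar regression with predictable regressors, a parameter of norm at most $D$, and conditionally $D$-sub-Gaussian noise. With probability $1-\delta'$, the $V_t$-norm of the error of the regularized LSE is at most $D+D\sqrt{\log\det V_t+2\log(1/\delta')}$ for all $t$.

Apply this with $\delta'=\delta/(2d_x)$ to each row of $\theta^\star$, once with the regressors $y_k\mathbb 1_{k<\tau_0}$ and once with $y_k\mathbb 1_{k\ge\tau_0}$. This gives the first claim.

For the second, work on $\{\tau<\infty\}$. For $\tau<k\le\tau+n$, let $Z_k=y_ky_k^\top$ under $\mathcal G_k$, and $Z_k=4D^4I$ otherwise. We use Theorem 2, whose proof is deterministic and independent of this one. It gives $\|x_k\|\le D$ under $\mathcal G_{k-1}$ and $\|y_k\|\le D$ under $\mathcal G_k$.

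If $\mathcal G_{k-1}$ fails, (5) is immediate. Otherwise,
$$z^\top Z_kz\ge\tfrac12(z_1^\top x_k)^2-D^2\|z_2\|^2,\tag{11}$$
and Assumption 2 gives the first bound in (5). Since $\psi_k(x_k)\ge\|x_k\|/D$, averaging over $\zeta_k$ and then over $w_{k-1}$ gives the second, with $q=\sigma^2\nu^2D^{-2}(n+1)^{-\alpha}$.

The probabilities in Lemma 2 are summable in $n$. Hence, for $n_0$ large and outside an event of probability $\delta$, $\lambda_{\min}(V_t)$ is at least a constant times $(t-\tau)^{1-\alpha}$ for all $t\ge\tau+n_0$. Lemma 1 completes the proof. ∎

### B. Recursive feasibility

**Theorem 2.** *The programs in (8) and (10) are feasible whenever they are called. If $t\ge\tau$ and $\mathcal G_t$ holds, then $y_t\in\mathcal C$ and $x_t,x_{t+1}\in X^r_t$.*

*Proof.* Feasibility follows from Lemma 3. For (10), apply it to $x_t/\psi_t(x_t)$, or take $u=0$ if $x_t=0$.

Let $\psi=\psi_t(x_t)$. Since $y_t\in\psi(Y^r_t\oplus\mathcal Z)$ and $\theta^\star\in\Theta_t$,
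$$y_t\in\psi\,\mathcal C,\qquad\theta^\star y_t\oplus\psi\mathcal W\subset\psi X^r_t.\tag{12}$$
If $\psi\le1$, then $y_t\in\mathcal C$ and
$$x_{t+1}=(\theta^\star y_t+\psi w_t)+(1-\psi)w_t\in\psi X^r_t\oplus(1-\psi)X^r_t=X^r_t\subset X^r_{t+1}.$$
Since $x_\tau\in X^r_\tau$, induction gives the claim. ∎

### C. Input-to-state stability

**Theorem 3.** *Let $\lambda=1-D^{-2}$.*

*(i) Under $\mathcal G$, for all $t\ge t_0\ge\tau$,*
$$\|y_t\|\le D^2\lambda^{t-t_0}\|x_{t_0}\|+D^2\sum_{k=t_0}^{t-1}\lambda^{t-1-k}\|w_k\|.\tag{13}$$

*(ii) Consider the setting of [1], with $\mathcal W$ its disturbance ball, $B$ not identically zero on $\Theta_0$, and $X_{\mathcal P}\ne\emptyset$. Then Assumption 4 holds for some $a>0$. For all small enough $\eta$, we have $\tau=0$ for every $x_0\in X_{\mathcal P}$.*

*Proof.* (i) Let $z=\theta^\star y_t$ and $\psi=\psi_t(x_t)$. If $z\neq0$, then $z/\psi_t(z)\in X^r_t\subset D^2\mathcal W$. By (12),
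$$z+\psi D^{-2}z/\psi_t(z)\in\psi X^r_t.$$
Hence $\psi_t(z)\le\lambda\psi$, which also holds if $z=0$. Gauges are subadditive, and $\psi_{t+1}\le\psi_t\le D\|\cdot\|$. Therefore
$$\psi_{t+1}(x_{t+1})\le\lambda\psi_t(x_t)+D\|w_t\|.$$
Iterate, and use $\|y_t\|\le D\psi_t(x_t)$ from (12).

(ii) The initial problem of [1] is robust to a set $\bar{\mathcal W}_0$ that contains $\mathcal W$ in its interior. It also reserves a fixed ball of input perturbations. Shifting a feasible solution by one step shows that its successor states, for all $\theta\in\Theta_0$ and $w\in\bar{\mathcal W}_0$, lie in $X_{\mathcal P}$. By (4), $X_{\mathcal P}$ is therefore $(\Theta_0,1+g)$-invariant for small $\eta$. Lemma 3 gives $X_{\mathcal P}\subset X^r_0$.

The terminal cross section of a feasible solution is a nonempty compact convex subset of $X_{\mathcal P}$. It is admissible and robustly invariant under the stabilizing gain. It thus contains $0$, and hence $\bar{\mathcal W}_0$. It can serve as $\Omega$, and it shows that $\mathcal W\subset X^r_0$. ∎

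### D. Probability of safe stabilization

Let $\mathcal E(n)$ be the event that, under H-STT-MPC, $y_t\in\mathcal C$ for all $t\ge0$, $\tau\le n$, and (13) holds for all $t\ge t_0\ge\tau$.

In this subsection, $\eta_0,c,c_1,c_2$ depend only on the dimensions, on $D$, $L$ and $a$, on the number of facets of $\mathcal X$, and on the disturbance law. The time $t^\star$ depends also on $\eta$ and $\delta$. None of them depends on $\pi$, $x_0$ or $\theta^\star$.

**Theorem 4.** *Suppose that Assumptions 1–4 hold and that the disturbance is tight. For all $\eta\le\eta_0$ and $\delta\in(0,1)$, there is a finite $t^\star$ such that the following holds for every $\pi$ and $x_0$.*

*(i) If the disturbance is regular and $s=1-(1+a)\eta$, then*
$$\mathbb P[\mathcal E(t^\star)]\ \ge\ \mathbb P^\pi_{\theta^\star}[y_t\in\mathcal C\ \ \forall t\le t^\star]-\delta-c\,\eta^\gamma\log\frac1{\eta\delta}.$$

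*(ii) If $s=1$, then, without regularity,*
$$\mathbb P[\mathcal E(t^\star)]\ \ge\ \mathbb P^\pi_{\theta^\star}[y_t\in(1-2\eta)\mathcal C\ \ \forall t\le t^\star]-\delta-3\eta.$$

With $\delta=\eta\to0$, both losses tend to zero.

*Proof.* In case (i), let $\mathcal C'=\mathcal C$ and $r=1-\eta$. In case (ii), let $\mathcal C'=(1-2\eta)\mathcal C$ and $r=1+\eta$. In both cases,
$$r\,\mathcal C'\subset(1-\eta)\mathcal C,\qquad s+4g\le r\le2.$$
Fix $b\in(0,1)$ with $p_1=\mathbb P[w_t\in b\mathcal W]>0$, and let
$$p=\inf_{\|z\|=1}\mathbb P\big[r\,z^\top w_t>(s+3g)h_{\mathcal W}(z)\big].$$
Each of these probabilities is positive by tightness, and they are lower semicontinuous in $z$ by Fatou's lemma. Hence $p>0$.

**Step 1: $\pi$ cannot satisfy the constraints for long without a handover.** Let $t_1=n(N+2)$, with $n$ chosen below. Set
$$\bar\beta=D+D\sqrt{d\log(1+t_1D^2)+2\log(2d_x/\delta)},\qquad\omega=g/(4dD\bar\beta).$$
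Call $t$ *passive* if $t<\tau_0$, $\mathcal G_t$ holds, and $y_k\in\mathcal C'$ for all $k\le t$. Let $B_1$ be the event that $t_1$ is passive.

Split $\{0,\dots,t_1-1\}$ into $n$ blocks of length $N+2$. Call the block starting at $t$ *productive* if it contains a time that is not passive, or a time $k$ with $\|y_k\|_{V_t^{-1}}>\omega$. We claim that, given $\mathcal H_t$, this block is productive with probability at least $p_0=\min(p_1,p^{N+1})$.

We may assume that $t$ is passive, so $\beta_t\le\bar\beta$. Let $S_0,\dots,S_N$ be the cross sections that define $X^e_t$. Call $y$ *$k$-safe* if
$$r\theta^\star y\oplus(s+3g)\mathcal W\subset S_k.$$
We need two facts.

(a) *If $y=(x,u)\in\mathcal C'$ is $k$-safe, $k<N$, and $\|y\|_{V_t^{-1}}\le\omega$, then $rx\in S_{k+1}$.* Indeed, $ry\in(1-\eta)\mathcal C$, and Lemma 1 gives $(\theta-\theta^\star)ry\in g\mathcal W$ for all $\theta\in\Theta_t$. By (4), $ry\in\mathsf Y(\Theta_t,s+g,S_k)$.

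(b) *If $j\ge t$ and $y_j$ is not $k$-safe, then $\mathbb P[rx_{j+1}\notin S_k\mid\mathcal H_j]\ge p$.* This is clear if $S_k$ is empty. Otherwise, separation gives a unit vector $z$ with
$$rz^\top\theta^\star y_j+(s+3g)h_{\mathcal W}(z)>h_{S_k}(z),$$
and the definition of $p$ applies.

Suppose first that $y_t$ is not $N$-safe. By (b), $rx_{t+1}\notin S_N$ with probability at least $p$. By (a), the block is then productive or $y_{t+1}$ is not $(N-1)$-safe. Repeat this argument. With probability at least $p^{N+1}$, the block is productive or $rx_{t+N+1}\notin S_0$. The latter implies $y_{t+N+1}\notin\mathcal C'$, so the block is productive in both cases.

Suppose next that $y_t$ is $N$-safe. Take $\eta_0$ small enough that $b+\eta D^3\le s$. If $w_t\in b\mathcal W$, then
$$x_{t+1}\in r\theta^\star y_t\oplus(b+\eta D^3)\mathcal W\subset S_N\subset X^e_{t+1},$$
so $t+1$ is not passive. This proves the claim.

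On $B_1$, each productive block multiplies $\det V_t$ by at least $1+\omega^2$, while $\det V_{t_1}\le(1+t_1D^2)^d$. The number of productive blocks is therefore at most
$$\frac{d\log(1+t_1D^2)}{\log(1+\omega^2)},$$
which is $O(\log^2n)$ for fixed $\eta$ and $\delta$. For large $n$ this is below $np_0/2$, and the Azuma–Hoeffding inequality gives $\mathbb P[B_1]\le e^{-np_0^2/2}$. Fix $n$ so that $\mathbb P[B_1]\le\eta$.

**Step 2: excitation rarely causes a violation.** In Steps 2–4 we condition on $\mathcal H_{\tau_0}$, on the event $\tau_0<\tau$. Then $x_{\tau_0}\in X^e_{\tau_0}$. Let
$$M=\big\lceil c_2\,\eta^{-2}\log(1/(\eta\delta))\big\rceil,$$
with $c_2$ chosen below.

A *failure* occurs at $k>\tau_0$ if $x_k\notin\mathcal X$, or if $k\ge\tau_0+3$ and $x_j\notin X^e_j$ for $j=k-2,k-1,k$. Call $t$ *open* if $\tau_0\le t<\tau$, $\mathcal G_t$ holds, and no failure has occurred up to $t$. At open times, $y_t\in\mathcal C$ by (8) and (9).

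For open $t$, let $e_t=\operatorname{dist}(y_t,Y^e_t\oplus\mathcal Z)$ and $s_t=s-D^2e_t$. Note that $e_t=0$ when $x_t\in X^e_t$. As long as $s_t\ge0$, the definition of $Y^e_t$ gives
$$\theta^\star y_t\oplus s_t\mathcal W\subset X^e_t\subset(1-\eta)\mathcal X.\tag{14}$$
Thus $x_{t+1}$ is within $D(1-s_t)$ of $X^e_t$. If $t+1$ is open, Lemma 3 and (2) give
$$e_{t+1}\le LD(2\eta+D^2e_t).$$
At most two consecutive open times have $x_t\notin X^e_t$. For small $\eta_0$, every open time therefore satisfies
$$e_t\le c_1\eta,\qquad s_t\ge(1+b)/2,\qquad\text{where }c_1=2LD(1+LD^3).\tag{15}$$

Let $B_2$ be the event that a failure occurs at some $k\le\tau_0+2M$ with $k-1$ open. In case (ii), (14) with $s_t=1$ keeps the state in $X^e_t$, so $B_2$ is empty.

In case (i), equations (3), (14) and (15) give, for open $t$,
$$\mathbb P[x_{t+1}\notin X^e_{t+1}\mid\mathcal H_t]\le c\eta.\tag{16}$$
Now let $z^\top x\le1$ define a facet of $\mathcal X$. Assumption 4 gives $(1+a)h_{\mathcal W}(z)\le1$. By (14), $z^\top x_{t+1}>1$ requires
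$$z^\top w_t>\eta+s_th_{\mathcal W}(z)\ge(1-D^2e_t)\,h_{\mathcal W}(z).$$
Hence, by (3),
$$\mathbb P[x_{t+1}\notin\mathcal X\mid\mathcal H_t]\le c\,e_t^{1+\gamma}.\tag{17}$$

On $B_2$, let $t$ be the last time before the failure with $x_t\in X^e_t$. Since $e_t=0$, the failure is not at $t+1$. Two cases remain:

- $x_{t+1}\notin X^e_{t+1}$ and $x_{t+2}\notin\mathcal X$;
- $x_j\notin X^e_j$ for $j=t+1,t+2,t+3$.

In each case, all the transitions involved start from open times. By (15)–(17), for a given $t$ these cases have probabilities $O(\eta^{2+\gamma})$ and $O(\eta^3)$. A union bound over $t$ gives $\mathbb P[B_2]\le cM\eta^{2+\gamma}$.

**Step 3: excitation identifies the system to a fixed accuracy.** For $\tau_0<k\le\tau_0+M$, let $Z_k=y_ky_k^\top$ if $k$ is open, and $Z_k=4D^4I$ otherwise. Whether $k$ is open does not depend on $\zeta_k$.

If $k-1$ is not open, neither is $k$, and (5) is immediate. If $k-1$ is open, then $\|x_k\|\le2D^2$, so (11) holds. Moreover, $w_{k-1}\in b\mathcal W$ implies $x_k\in X^e_k$ by (14) and (15). In that case $\zeta_k$ is applied unless $k$ is not open. Hence (5) holds with $q=p_1\sigma^2$, and $\mu$ is a constant multiple of $\eta^2$.

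Let $B_3$ be the event that $\lambda_{\min}(\sum_kZ_k)<M\mu/4$. For $c_2$ large, Lemma 2 gives $\mathbb P[B_3]\le\eta$.

Outside $B_3$, consider an open time $t\in(\tau_0+M,\tau_0+2M]$. Then $V_t\succeq(M\mu/4)I$. Because the LSE was restarted at $\tau_0$, we also have $\beta_t^2\le c\log(M/\delta)$. The ratio $\beta_t^2/(M\mu)$ thus tends to zero as $c_2\to\infty$, uniformly in $\eta$ and $\delta$. By Lemma 1, we can fix $c_2$ so that
$$\|\theta-\theta^\star\|\le\frac{\chi a}{2D^2}\quad\forall\theta\in\Theta_t,\qquad\text{where }\chi=\frac{1-b}{4D^2}.\tag{18}$$

**Step 4: this accuracy suffices for regulation.** Let $B_4$ be the event that no $t\in(\tau_0+M,\tau_0+2M]$ has $w_t\in b\mathcal W$. For $c_2$ large, $\mathbb P[B_4]\le(1-p_1)^M\le\eta$.

Outside $B_3\cup B_4$, choose $t$ in this interval with $w_t\in b\mathcal W$, and suppose that it is open. We show that $\tau=t+1$.

By (14) and (15), $x_{t+1}\oplus\frac{1-b}2\mathcal W\subset X^e_t$. In particular $x_{t+1}\in D^2\mathcal W$. Since $D^2\chi/(1-\chi)\le(1-b)/2$, it follows that $x_{t+1}/(1-\chi)\in X^e_t$.

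Take $\eta_0\le\chi a/9$. For $m\in\{\chi,1\}$, define
$$U_m=(1-m)X^e_t\oplus(m-\eta)\Omega\subset\mathcal X.$$
Then $x_{t+1}\in U_\chi$, because $0\in\Omega$. Also $\mathcal W\subset U_1$, because $(1-\eta)(1+a)\ge1$.

Given $x\in U_m$, combine the inputs from Lemma 3 and Assumption 4 with the same two weights. This gives $y=(x,u)\in(1-\eta)\mathcal C$ with $\theta^\star y\oplus s'\mathcal W\subset U_m$, where
$$s'=(1-m)s+(m-\eta)(1+a)\ge1+\chi a-4\eta\ge1+2g+\chi a/2.$$
By (4) and (18), $y\oplus\mathcal Z\subset\mathcal C$ and
$$\theta(y\oplus\mathcal Z)\subset\theta^\star y\oplus(g+\chi a/2)\mathcal W\qquad\forall\theta\in\Theta_t.$$
So $U_m$ is $(\Theta_t,1+g)$-invariant. Lemma 3 gives $U_\chi\cup U_1\subset X^r_t\subset X^r_{t+1}$, and hence $\tau=t+1$.

**Conclusion.** Set $t^\star=t_1+2M+1$. Run $\pi$ and H-STT-MPC with the same disturbances and the same randomization of $\pi$. Their state-input pairs agree before $\tau_0$.

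Suppose that the run of $\pi$ stays in $\mathcal C'$ until $t^\star$, that $\mathcal G$ holds, and that none of $B_1,\dots,B_4$ occurs. Then $\tau_0\le t_1$, and the constraints hold before $\tau_0$. Every time in $[\tau_0,\tau)$ up to $\tau_0+2M$ is open. Step 4 then gives $\tau\le\tau_0+2M+1\le t^\star$, so the constraints hold on all of $[\tau_0,\tau)$. Theorems 2 and 3 apply from $\tau$ on, and $\mathcal E(t^\star)$ occurs.

The excluded events have total probability at most $\delta+3\eta$ in case (ii), and at most $\delta+3\eta+cM\eta^{2+\gamma}$ in case (i). ∎

### E. Region of attraction

**Corollary 1.** *Suppose that the disturbance is regular and that Assumption 4 holds, with the same $a$, for every $\theta^\star\in\Theta_0$. Let $\varepsilon\in(0,1)$.*

*(i) If $v(x_0)>1-\varepsilon$, then some choice of $(\pi,\eta,\delta)$ gives $\mathbb P[\mathcal E(t^\star)]\ge1-\varepsilon$ for all $\theta^\star\in\Theta_0$.*

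*(ii) If $v(x_0)<1-\varepsilon$, then no policy satisfies the constraints with probability at least $1-\varepsilon$ for all $\theta^\star\in\Theta_0$.*

*(iii) $v_n\to v$ uniformly in $x_0$.*

*Proof.* Part (ii) is the definition of $v$. Given $\varepsilon'>0$, choose $\eta=\delta$ so that the loss in Theorem 4(i) is below $\varepsilon'$. Choose $\pi$ within $\varepsilon'$ of $v_{t^\star}(x_0)$. Then
$$v(x_0)\ge\inf_{\theta^\star}\mathbb P[\mathcal E(t^\star)]\ge v_{t^\star}(x_0)-2\varepsilon'\ge v(x_0)-2\varepsilon'.$$
This gives (i). It also gives (iii), since $t^\star$ does not depend on $x_0$ and $v_n$ decreases with $n$. ∎

When the disturbance has a known density, a suitable $\pi$ can be obtained from a finite, though very large, linear program. Partition the state and input spaces into congruent cubes of diameter $\rho$. A *cell policy* maps the state cubes visited so far to an input cube that meets $D\mathcal B$. It applies the input closest to the center of that cube among those with $(x_t,u)\in\mathcal C$.

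Up to time $n$ or the first violation, there are finitely many cell policies. Let them play a zero-sum matrix game against a finite $\rho$-net of $\Theta_0$. The payoff is the probability of satisfying the constraints until $n$.

**Lemma 4.** *Suppose that $w_t$ has a density $\varphi$, and fix $n$ and $x_0\in\mathcal X$. As $\rho\to0$, the worst-case payoff over $\Theta_0$ of an optimal mixed strategy in this game tends to $v_n(x_0)$.*

*Proof.* Translation is continuous in $L^1$. Changing $\theta$ by at most $\rho$ therefore changes the law of a transition from $\mathcal C$ by $o(1)$ in total variation. It changes the payoff of every policy by $o(1)$, uniformly. So it suffices to approximate an arbitrary $\pi$ by a mixture of cell policies.

Let $\tilde x_0=x_0$. For $t\ge1$, draw $\tilde x_t$ uniformly in the cube of $x_t$. Feed these states to $\pi$, and select the cube of its output $\tilde u_t$. For fixed random draws, this is a cell policy.

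While $\tilde y_t\in\mathcal C$ and $x_t\in\mathcal X$, (2) gives $\|y_t-\tilde y_t\|\le(L+3)\rho$. The conditional density of $\tilde x_{t+1}$ is the average of $\varphi(\cdot-\theta y_t)$ over each cube. It is uniformly $o(1)$-close in $L^1$ to $\varphi(\cdot-\theta\tilde y_t)$. The probability that the cube of $x_{t+1}$ meets the boundary of $\mathcal X$ is also uniformly $o(1)$, because $\varphi$ is integrable. Coupling $(\tilde y_t)$ with a run of $\pi$ for $n$ steps shows that the payoff decreases by at most $o(1)$. ∎

Finally, Assumption 4 cannot be weakened beyond its borderline case. If $0$ is in the support of $w_t$, arbitrarily long runs of small disturbances occur almost surely, and (13) forces $\liminf_t\|y_t\|=0$.

**Proposition 1.** *Suppose that Assumptions 1–3 hold and that the disturbance is tight. Suppose that under some policy, with positive probability, $y_t\in\mathcal C$ for all $t$ and $\liminf_t\|y_t\|=0$. Then Assumption 4 holds with $a=0$.*

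*Proof.* For $s\in(0,1)$, let $S_k(s)$ be given by (6) with $\Theta=\{\theta^\star\}$, $\kappa=1$, $g=0$ and $\mathcal Z=\{0\}$. Suppose that $s\mathcal W\not\subset S_k(s)$. Since $S_k(s)$ is closed, $\theta^\star y_t\oplus s\mathcal W\not\subset S_k(s)$ whenever $y_t$ is small.

At each such time, the separation argument of Step 1, with $r=1$, gives a violation within $k+1$ steps with conditional probability bounded away from zero. By Lévy's zero-one law, a violation occurs almost surely on $\{\liminf_t\|y_t\|=0\}$. This contradicts the hypothesis, so $s\mathcal W\subset S_k(s)$ for all $s$ and $k$.

Let $s_k\uparrow1$. The compact convex sets $S_k(s_k)$ decrease, and their intersection $\Omega$ contains $\mathcal W$. For $x\in\Omega$, choose inputs $u^k$ with $(x,u^k)\in\mathcal C$ and $\theta^\star(x,u^k)\oplus s_k\mathcal W\subset S_k(s_k)$. Any limit point $u$ satisfies $(x,u)\in\mathcal C$ and $\theta^\star(x,u)\oplus\mathcal W\subset\Omega$. ∎

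## VI. An Example

Let $w_t$ be uniform on the unit ball of $\mathbb R^3$, which is a regular disturbance. For an unknown $\vartheta\in[-1,1]$, consider
$$\begin{aligned}[x_{t+1}]_1&=(2+\vartheta)[u_t]_1+[w_t]_1,\\ [x_{t+1}]_2&=[w_t]_2,\\ [x_{t+1}]_3&=10\vartheta[x_t]_2+[u_t]_2+[w_t]_3.\end{aligned}$$
The constraints are $|[u_t]_1|\le1$, $|[u_t]_2|\le20$ and $\|x_t\|_\infty\le\ell$, with $\ell\in[5,6]$. The initial state is $x_0=0$. Assumption 4 holds with $a=1$, $\Omega=2\mathcal B$ and $u=(0,-10\vartheta[x]_2)$.

**STT-MPC cannot start.** The gain $K=0$ stabilizes all these systems, yet $X_{\mathcal P}$ is empty. A nonempty robustly invariant set would contain a state with $|[x]_2|\ge1$. At that state, the parameters $\vartheta=\pm1$ separate the next value of $[x]_3$ by at least $20>2\ell$.

**No robustly safe controller stabilizes.** Suppose that a policy satisfies the constraints for all parameters and all disturbances. Consider its run with $\vartheta=0$ and $w\equiv0$. Every $\vartheta\in[-1,1]$ explains this run, with disturbances $(-\vartheta[u_t]_1,0,0)$.

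At any time $t$, replace $w_t$ by $(0,1/\sqrt2,0)$. The observations are then explained by both $\vartheta=\pm\vartheta_1$, where
$$\vartheta_1=\min\big\{1,\ 1/(\sqrt2\,|[u_t]_1|)\big\}\ge1/\sqrt2.$$
For one of the two signs and a suitable $w_{t+1}$,
$$|[x_{t+2}]_3|\ge5\sqrt2\,\vartheta_1+1\ge6,$$
and the last inequality is strict unless $|[u_t]_1|=1$.

For $\ell<6$, no robustly safe policy exists. For $\ell=6$, every such policy probes at full amplitude forever along the undisturbed run, so that $|[x_t]_1|=2$ for all $t\ge1$. It is not ISS from any time on, and it has no finite $\ell_2$ gain.

**H-STT-MPC succeeds.** Let $\pi$ apply $[u_t]_1=1$ and $[u_t]_2=-10([x_t]_1-2)[x_t]_2$. Then $|[x_t]_1|\le4$ and $|[u_t]_2|\le15$. For $t\ge1$,
$$[x_{t+1}]_3=-10[w_{t-1}]_1[w_{t-1}]_2+[w_t]_3,$$
whose absolute value is almost surely below $6$. For $\ell=6$, Theorem 4(i) therefore gives safety and eventual ISS with probability arbitrarily close to one.

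Here $L=1$, $\mathcal X$ has six facets, and one $D$ works for all $\ell\in[5,6]$. Thus $t^\star$ does not depend on $\ell$. As $\ell\uparrow6$, the probability that $\pi$ satisfies the constraints until $t^\star$ tends to one, uniformly in $\vartheta$. For every $\varepsilon>0$ there is consequently an $\ell<6$ at which H-STT-MPC succeeds with probability at least $1-\varepsilon$, although no controller is robustly safe.

## VII. Conclusions

Under Assumptions 1–4 and for regular disturbances, a self-tuning tube MPC needs neither a common stabilizing gain nor a feasible initial robust problem. Satisfying the constraints over a fixed finite horizon can be converted into satisfying them forever, with exponential ISS after that horizon, at an arbitrarily small loss of probability.

Two questions remain open. The time $t^\star$ given by our proof grows at least exponentially in $1/\eta$, and we do not know its true order. For tight disturbances that are not regular, such as the uniform law on a box, we do not know when the constraint tightening in Theorem 4(ii) can be removed.

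## References

[1] D. Tranos, A. Russo, and A. Proutiere, "Self-tuning tube-based model predictive control," arXiv:2210.00502, 2022.

[2] D. Q. Mayne, M. M. Seron, and S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica*, 2005.

[3] J. Fleming, B. Kouvaritakis, and M. Cannon, "Robust tube MPC for linear systems with multiplicative uncertainty," *IEEE Trans. Automatic Control*, 2015.

[4] D. Tranos and A. Proutiere, "Sub-linear regret in adaptive model predictive control," arXiv:2310.04842, 2023.

[5] C. Lei, S. Siriya, D. Nešić, and Y. Pu, "Learning-based homothetic tube MPC with non-asymptotic guarantees," arXiv:2607.12343, 2026.

[6] M. Lorenzen, M. Cannon, and F. Allgöwer, "Robust MPC with recursive model update," *Automatica*, 2019.

[7] X. Lu, M. Cannon, and D. Koksal-Rivet, "Robust adaptive model predictive control: Performance and parameter estimation," arXiv:1911.00865, 2019.

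[8] A. Dey and S. Bhasin, "Adaptive tube MPC: Beyond a common quadratically stabilizing feedback gain," arXiv:2603.15912, 2026.

[9] A. Parsi, D. Liu, A. Iannelli, and R. S. Smith, "Dual adaptive MPC using an exact set-membership reformulation," arXiv:2211.16300, 2022.

[10] S. Sadraddini and C. Belta, "Formal methods for adaptive control of dynamical systems," arXiv:1703.07704, 2017.

[11] Y. Gao, K. H. Johansson, and L. Xie, "Computing probabilistic controlled invariant sets," *IEEE Trans. Automatic Control*, 2021.

[12] V. Saligrama, "When can safe controllers adapt? Information before commitment," arXiv:2607.16895, 2026.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," *NeurIPS*, 2011.

[14] D. P. Bertsekas, "Infinite-time reachability of state-space regions by using feedback control," *IEEE Trans. Automatic Control*, 1972.

[15] F. Blanchini, "Ultimate boundedness control for uncertain discrete-time systems via set-induced Lyapunov functions," *IEEE Trans. Automatic Control*, 1994.

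[16] M. Rungger and P. Tabuada, "Computing robust controlled invariant sets of linear systems," *IEEE Trans. Automatic Control*, 2017.

[17] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, 2002.

[18] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Research of the National Bureau of Standards*, 1952.
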